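# Learning from discrete compositions can require every combination

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular learner should not have to see every combination of its modules. Schug et al. (2024) proved this for linear hypernetworks: a student of the teacher's size that fits linearly many tasks with connected support solves all tasks. Their theorem requires continuously distributed mixing coefficients, whereas symbolic tasks switch modules on or off. We show that such tasks allow essentially no saving in the worst case, under the same assumptions on teacher and student. With $M$ modules and width $M^{O(\log\log M)}$, a student can fit all on/off combinations but one, and the exception can be any combination of two or more modules. Conversely, at width $h\le cM^{1/4}$, a set of $O(Mh\log 2h)$ on/off tasks suffices. For quantized coefficients, we determine the number of bits that restores the guarantee up to a factor $O(\log\log h)$. Our counterexamples are built from arithmetic Kakeya sets. We also show that a natural bound on the number of fitting students is equivalent to Bourgain's arithmetic Kakeya conjecture.

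## 1 Introduction

A few skills can be combined in a great many ways. An agent that has acquired the skills themselves can handle combinations it has never practiced. A basic question is how many combinations it must practice before this ability is guaranteed.

Schug et al. (2024) study this question for a teacher and a student whose first-layer weights are task-dependent linear combinations of $M$ modules. Suppose that the teacher is non-degenerate, the student has the same size, and the training tasks cover and connect all modules. They prove that fitting a number of tasks linear in $M$ then forces the student to solve every task.

Their theorem has one more hypothesis: within each task family, the directions of the coefficient vectors have a density. This excludes tasks in which a module is simply present or absent. Such tasks are the usual model of symbolic composition, and they are the ones used in that paper's hyperteacher experiments.

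We ask how far the density hypothesis can be weakened while all other hypotheses are kept. Our contributions are the following.

- For on/off tasks with at most $K$ modules, **every combination of between $2$ and $K$ modules must be seen** once the width reaches $K^{O(\log\log K)}$. For $K=M$ these are $2^M-M-1$ tasks.
- If the width is at most $cK^{1/4}$, a number of on/off tasks linear in $M$ suffices again. This locates the critical width up to a factor $O(\log\log K)$ in the exponent.
- For tasks that mix two modules with integer coefficients, $\Omega(\log h/\log\log h)$ bits per coefficient are necessary at width $h$, and $\log_2h+O(1)$ bits are sufficient.
- The statement that $h^\eta$ equally spaced coefficient values leave only $o(h)$ bits per module undetermined, for every $\eta>0$, is equivalent to Bourgain's arithmetic Kakeya conjecture.

## 2 Methods

**Linear hypernetworks.** A network of width $h$ with $M\ge2$ modules has readout weights $a_i\in\mathbb R$ and matrices $\Theta_i\in\mathbb R^{n\times M}$. On a task $z\in\mathbb R^M$ it computes
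$$f(x;a,\Theta,z)=\sum_{i=1}^h a_i\,\psi(x^\top\Theta_i z).$$
We call the vectors $\Theta_iz$ its *rows* on task $z$. Module $m$ consists of the rows on the basis vector $e_m$.

As in Schug et al. (2024), $\psi$ is either the ReLU or *smooth*. The latter means that $\psi\in C^\infty$ and $\psi^{(d)}(0)\ne0$ for infinitely many even and infinitely many odd $d$. Results hold in both cases unless stated otherwise.

**Teachers and students.** Every *teacher* in this paper satisfies the non-degeneracy conditions of Schug et al. (2024, Appendix A.4):

1. $M\le n$, and $A=\sum_i a_i\Theta_i$ has rank $M$.
2. Every $a_i$ is nonzero.
3. No two rows of any module are colinear.

Every *student* $(\hat a,\hat\Theta)$ has exactly the teacher's width and number of modules. It *solves* $z$ if some $\hat z\in\mathbb R^M$ gives $f(\cdot\,;\hat a,\hat\Theta,\hat z)=f(\cdot\,;a,\Theta,z)$. For inputs with full support, this means attaining zero population loss. Two students are *equivalent* if they express the same set of functions as $\hat z$ varies.

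**Discrete tasks.** An *on/off task* is a nonzero $z\in\{0,1\}^M$. Its *size* $|z|$ is its number of ones. Rescaling tasks, for instance to unit norm, affects none of our counterexamples.

Throughout, $C$ is a sufficiently large absolute constant, $c>0$ is a sufficiently small one, and
$$H(K)=\exp\big(C\log K\,\log\log 3K\big).$$

## 3 Theory

We study which training sets carry the guarantee of the continuous theory. All proofs are in Appendix A.

**Definition 3.1 (Sufficient training set).** A set $\mathcal T\subset\mathbb R^M$ is *sufficient for width $h$* if, for every teacher of width $h$, every student that solves $\mathcal T$ solves all of $\mathbb R^M$.

### 3.1 Failure of compositional generalization on on/off tasks

A small example shows the mechanism. Associate with a point $p\in\mathbb R^3$ the neuron with readout $1$ and row $(z,p\cdot z)$. Let the teacher and the student consist of the points
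$$P=\{(0,1,1),(1,2,2),(2,0,0)\},\qquad P'=\{(0,2,2),(1,0,0),(2,1,1)\}.$$
On each single module, both produce the values $0,1,2$. On $e_1+e_2$ and $e_1+e_3$ both produce $1,2,3$, and on $e_2+e_3$ both produce $0,2,4$. So the student solves all singles and all pairs. On $e_1+e_2+e_3$, however, the teacher produces $2,2,5$ and the student produces $1,4,4$.

Each training task matches the neurons by its own permutation, and connected support does not force these permutations to agree. Our main result shows that this can persist on all tasks but one.

**Theorem 1 (Every combination is needed).** *Let $2\le K\le M$.*

*(a) Let $h\ge H(K)$, and let $z^*$ be any on/off task with $2\le|z^*|\le K$. There are a teacher of width $h$ and a student that solves every on/off task of size at most $K$ except $z^*$, which it does not solve.*

*(b) Let $h\ge H(M)$. There are a teacher of width $h$ and a student that solves an on/off task if and only if its size is at most $K$.*

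By (a), a sufficient set of on/off tasks of size at most $K$, if one exists, has at least $\sum_{k=2}^K\binom Mk$ elements. The width that forces this does not depend on $M$. Part (b) shows that overfitting to the number of composed modules, which Schug et al. observe empirically, can occur even with zero training loss, exact model size and perfect task inference.

The error on the missing task can be made large. Moreover, requiring non-degeneracy on every training task does not restore the guarantee.

**Proposition 2.** *The conclusion of Theorem 1(a) can be obtained with either of the following additional properties.*

*(i) For ReLU, the width is at most $H(K)$, and for every $\hat z$ the student's squared loss on $z^*$ is at least one third of that of the zero predictor. Here the input distribution is any prescribed one on $\mathbb R^{M+1}$ with full support and finite second moments that is invariant under negating the last coordinate, such as the standard Gaussian.*

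*(ii) The width is $2^{K^2-1}$, and the teacher's rows are pairwise non-colinear on every on/off task of size at most $K$.*

When all composite training tasks have the same size, polynomial width already forces nearly exponentially many of them.

**Theorem 3 (Polynomial width).** *Let $0<\varepsilon<1$, let $K$ be sufficiently large in terms of $\varepsilon$, and let $M\ge2K$. Let $\mathcal T$ be any set of at most $\exp(K^{1-\varepsilon})$ on/off tasks of size $K$. There are a teacher of width at most $K^{C/\varepsilon}$ and a student that solves $\mathcal T$ and every $e_m$, but fails on some on/off task of size $K$.*

### 3.2 Finer coefficients & sufficient training sets

Allowing several values for each coefficient does not immediately help. The number of wrong solutions can be exponential in the width.

**Theorem 4 (Many students).** *Let $q\ge1$, $2\le K\le M$ and $h\ge H(Kq)$. There is a teacher of width $h$ with all readouts equal to $1$ for which at least $2^{h/8}$ pairwise inequivalent students solve every task in $\{0,\dots,q\}^M$ with at most $K$ nonzero entries. All but one of these students fail on almost every $z\in\mathbb R^M$.*

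The guarantee returns when either $K$ or $q$ is polynomially large in $h$.

**Theorem 5 (Sufficient training sets).**

*(a) If $Ch^4\le K\le M$, some set of $O(Mh\log 2h)$ on/off tasks of size at most $K$ is sufficient for width $h$.*

*(b) Suppose that $\mathcal T$ contains every $e_m$. Suppose also that for each edge $\{m,m'\}$ of a connected graph on the modules, $\mathcal T$ contains $h^2+h+1$ pairwise non-parallel tasks in $\operatorname{span}(e_m,e_{m'})$. Then $\mathcal T$ is sufficient for width $h$. Such tasks can be chosen with coefficients in $\{0,\dots,2h\}$.*

The change from linearly many tasks to all combinations therefore occurs at a width between $cK^{1/4}$ and $K^{O(\log\log K)}$. For $K=2$ and large $h$, the least $q$ that admits a sufficient training set satisfies
$$c\,\frac{\log h}{\log\log h}\ \le\ \log_2 q\ \le\ \log_2h+1 .$$

### 3.3 Equivalence with an arithmetic Kakeya conjecture

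It is natural to ask whether Theorem 4 holds at polynomial width. To make this precise, we measure how much equally spaced coefficients leave undetermined.

**Definition 3.2 (Sweeps).** A *sweep* of length $q$ on two modules $m\ne m'$ consists of the tasks $(\theta+j\tau)e_m+\gamma e_{m'}$ for $j=1,\dots,q$, where $\theta\in\mathbb R$ and $\tau,\gamma\ne0$. Consider training sets made of all $e_m$ and one such sweep on each edge of a connected graph on the modules. Let
$$B(h,q)=\sup\ \frac{\log_2\#\{\text{inequivalent students that solve the training set}\}}{M-1}.$$
The supremum is over all $M$, all such training sets, and all teachers of width $h$ with readouts equal to $1$.

For large $h$, Theorem 4 gives $B(h,q)\ge h/8$ whenever $q\le h^{c/\log\log h}$.

Let $F_k(N)$ be the least size of a set of integers that contains a $k$-term arithmetic progression of each difference $1,\dots,N$. *Bourgain's arithmetic Kakeya conjecture* states that
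$$F_{\lceil N^\eta\rceil}(N)\ge N^{1-o(1)}\qquad\text{for every }\eta>0. \tag{1}$$
It follows from the arithmetic Kakeya conjecture of Katz and Tao. It implies that Besicovitch sets have full upper Minkowski dimension in every dimension (see Green & Ruzsa, 2019, Section 1).

**Theorem 6 (Kakeya equivalence).** *Fix a smooth activation. Then (1) holds if and only if $B(h,\lceil h^\eta\rceil)=o(h)$ for every $\eta>0$.*

A version of Theorem 4 with polynomial width would thus disprove (1). Proving the bound on $B$ would settle the upper Minkowski form of the Kakeya conjecture in all dimensions.

## 4 Related work & Discussion

Our setting and assumptions are those of Schug et al. (2024), who build on single-task identifiability (Şimşek et al., 2021). Their counterexamples violate compositional support, connected support or equal width. Ours keep all three and drop only the density hypothesis, so they limit extensions of their theorem without contradicting it. Positive results in other compositional models include Lachapelle et al. (2023), Wiedemer et al. (2023) and Abedsoltan et al. (2025).

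Point sets with equal projections are a classical topic of discrete tomography (Rényi, 1952; Matoušek et al., 2008). Alpers & Larman (2015) obtain such sets of polynomial size for lattice directions by counting, and Alpers (2026) proves a quadratic lower bound. Points in these sets may share coordinates, which would make our teachers degenerate. We need the patterns of permutation matrices, whose projections have mainly been studied along diagonals (Bebeacua et al., 2005; Brunetti et al., 2008). The only earlier construction we know that gives distinct coordinates for arbitrarily many prescribed lattice directions is the exponentially large cube (see Bianchi & Longinetti, 1990). We use it for Proposition 2(ii).

Lemma 10 reduces this exponential size to nearly polynomial. It combines the counting argument and the $2\times2$ switches of Ryser (1957) with the quadratic-residue construction of Green & Ruzsa (2019), which we extend from one injective direction to three. Arithmetic Kakeya sets have recently also given lower bounds for linear hashing (Bakshi et al., 2026) and for Szemerédi's theorem with random differences (Dahia, 2026).

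Our lower bounds concern worst-case teachers. For almost every teacher, single modules and connected pairs suffice (see the end of Appendix A.4), which is consistent with the success of experiments on random teachers. We make no claim about which solution gradient descent finds. Finally, Theorem 6 concerns the number of fitting students. It does not exclude a single counterexample of polynomial width in Theorem 1, and whether one exists remains open.

# Appendix

## A Theoretical results

### A.1 From hypernetworks to point sets

We first recall the single-task facts that we need (cf. Şimşek et al., 2021; Schug et al., 2024, Appendix A.1).

**Lemma 7.** *For smooth $\psi$, the functions $\psi(w^\top x)$ with distinct nonzero $w$ are linearly independent modulo constants. The functions $|w^\top x|$ with nonzero, pairwise non-colinear $w$ are linearly independent. Consequently, if $\sum_{i=1}^ha_i\psi(w_i^\top x)=\sum_{j=1}^h\hat a_j\psi(\hat w_j^\top x)$ for all $x$, then:*

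*(i) $\sum_i a_iw_i=\sum_j\hat a_j\hat w_j$.*

*(ii) Suppose all $a_i$ and $w_i$ are nonzero and the $w_i$ are pairwise non-colinear. For smooth $\psi$, there is a permutation $\sigma$ with $(\hat a_j,\hat w_j)=(a_{\sigma(j)},w_{\sigma(j)})$. For ReLU, there is a permutation $\sigma$ with $\hat a_ja_{\sigma(j)}>0$ and $\hat a_j\hat w_j=\pm a_{\sigma(j)}w_{\sigma(j)}$.*

*Proof.* Let $\psi$ be smooth, and suppose that a nonempty finite sum $\sum_wc_w\psi(w^\top x)$ with nonzero coefficients is constant. Choose $x$ so that the numbers $t_w=w^\top x$ are distinct and nonzero. Differentiating along $x$ at the origin gives $\sum_wc_wt_w^d=0$ for infinitely many even and infinitely many odd $d$. Divide by $t^d$, where $t=\max_w|t_w|$, and take the limit along each parity. Both the sum and the difference of the coefficients at $t$ and $-t$ vanish, a contradiction.

For the second claim, $|w^\top x|$ is the only one of the functions that is not differentiable at a generic point of $w^\perp$.

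For smooth $\psi$, the two networks therefore put the same total readout on each nonzero row. This gives (i) and (ii). For ReLU, write $2\psi(t)=t+|t|$. The odd parts give (i). Under the hypotheses of (ii), the even parts show that each of the teacher's $h$ lines carries a nonzero student row. It then carries exactly one, and $\hat a_j\|\hat w_j\|=a_{\sigma(j)}\|w_{\sigma(j)}\|$. ∎

Call a finite set $P\subset\mathbb R^M$ *separated* if every coordinate is injective on it. Its *X-ray* $X_z(P)$ is the multiset $\{p\cdot z:p\in P\}$, and $\pi_z(P)$ is the underlying set.

Let $\mathcal N(P)$ be the hypernetwork with $n=M+1$ that has one neuron for each $p\in P$, given by
$$a_p=1,\qquad \Theta_pz=(z,\;p\cdot z).$$

**Lemma 8.** *If $P$ is nonempty and separated, then $\mathcal N(P)$ is a teacher. If $|P'|=|P|$, then $\mathcal N(P')$ solves its task $z\neq0$ if and only if $X_z(P')=X_z(P)$. If also $P'\ne P$, then $\mathcal N(P')$ fails on almost every $z$, and so is not equivalent to $\mathcal N(P)$.*

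*Proof.* The top block of $A$ is $|P|$ times the identity. For $z\ne0$, the vectors $(z,t)$ with distinct $t$ are nonzero and pairwise non-colinear. This proves non-degeneracy.

If the X-rays agree, take $\hat z=z$. Conversely, the first $M$ coordinates in Lemma 7(i) force $\hat z=z$, and linear independence then forces equal X-rays.

Finally, $p\mapsto p\cdot z$ is injective on $P\cup P'$ for $z$ outside finitely many hyperplanes. ∎

We will use two operations on separated sets.

**Lifting.** Let $L:\mathbb R^M\to\mathbb R^2$ be linear, with every column a positive multiple of $e_1$ or $e_2$. If $U\subset\mathbb R^2$ is separated, then $L^\top U$ is separated, has the same size, and satisfies $X_z(L^\top U)=X_{Lz}(U)$.

**Stacking.** Given separated sets $P_1,\dots,P_r$, form $\bigcup_g(P_g+g\tau\mathbf 1)$. Fix finitely many candidates for each part, and finitely many nonzero tasks with nonnegative entries, including all $e_m$. A single large $\tau$ places the values of different parts in disjoint intervals on each of these tasks. The stack is then separated. Two stacks have the same X-ray on such a task if and only if all corresponding parts do. Appending one-point parts *pads* an example to any larger width.

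### A.2 Separated sets with equal X-rays

The first lemma turns small projections into many sets with equal X-rays. We call a vector $d$ injective on $S$ if $v\mapsto d\cdot v$ is.

**Lemma 9.** *Let $S\subset\mathbb R^2$ be a separated set of $N\ge1$ points. Let $d^*$ have two nonzero entries and be injective on $S$. Let $D\subset\mathbb R^2$ be finite, with*
$$\log_2(N+1)\sum_{d\in D}|\pi_d(S)|\le N/2. \tag{2}$$
*Then there are at least $2^{N/2}$ separated sets of $2N$ points that have the same X-rays along $e_1$, $e_2$ and every $d\in D$, and on whose union $d^*$ is injective.*

*Proof.* Choose small $\alpha,\beta>0$ with $|d_1^*|\alpha\ne|d_2^*|\beta$. Replace each $v\in S$ by one of the two pairs
$$\{v\pm(\alpha,\beta)\}\qquad\text{or}\qquad\{v\pm(\alpha,-\beta)\}.$$
This gives $2^N$ separated sets with the same X-rays along $e_1$ and $e_2$. The four numbers $\pm d_1^*\alpha\pm d_2^*\beta$ are distinct and small, so $d^*$ is injective on all $4N$ available points.

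The X-ray along $d$ is determined by how many points choose the first pair in each fiber of $v\mapsto d\cdot v$ on $S$. It therefore has at most $(N+1)^{|\pi_d(S)|}$ possible values. By (2), there are at most $2^{N/2}$ joint values over $D$. Take the most frequent one. ∎

It remains to find a set that is compressed in all directions of small height except three. We place a parabola modulo each of many primes. A parabola projects injectively in one direction and essentially two-to-one in every other. Each exceptional direction receives its own group of primes.

**Lemma 10.** *Let $q\ge2$, and let $d^*\in\{1,\dots,q\}^2$ have coprime entries. For some $2\le h_0\le\exp(O(\log q\log\log3q))$, there are at least $2^{h_0/4}$ separated sets of $h_0$ points in $\mathbb R^2$ such that:*

- *they have the same X-ray along every nonzero $d\in\{0,\dots,q\}^2$ not parallel to $d^*$;*
- *$d^*$ is injective on their union, so their X-rays along $d^*$ are pairwise different.*

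*Proof.* Let $D$ consist of the vectors in $\{1,\dots,q\}^2\setminus\{d^*\}$ with coprime entries. It suffices to construct a set $S$ of the stated size that satisfies the hypotheses of Lemma 9.

Put $\ell=\lceil\log_2q\rceil$ and $r=C_0\ell$, where $C_0\ge18$ is a large integer constant. Split the first $3r$ odd primes into three groups of $r$, with products $Q_1,Q_2,Q_3$. Chebyshev's estimates give $\log Q=O(r\log r)$ for $Q=Q_1Q_2Q_3$.

Let $(d_1,d_2,d_3)=(e_1,e_2,d^*)$, and choose integer vectors $d_t'$ with $\det(d_t,d_t')=1$. Define
$$S_0=\big\{v\in\{0,\dots,Q-1\}^2:\ d_t'\cdot v\equiv(d_t\cdot v)^2 \pmod{Q_t}\ \text{ for }t=1,2,3\big\}.$$
By the Chinese remainder theorem, a point of $S_0$ is specified by freely choosing $u=d_t\cdot v \bmod p$ for each $t$ and each prime $p\mid Q_t$. Hence $|S_0|=Q$.

An integer vector $d$ with coprime entries can be written as $d=\alpha d_t+\beta d'_t$, where $\alpha,\beta$ are coprime integers and $\beta=\det(d_t,d)$. For $p\mid Q_t$ and $v\in S_0$,
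$$d\cdot v\equiv\alpha u+\beta u^2\pmod p. \tag{3}$$
This function of $u$ is always at most two-to-one. It is injective if $d=d_t$, and it takes exactly $(p+1)/2$ values if $p\nmid\beta$.

**Step 1: the exceptional directions.** By (3), each fiber of $v\mapsto d_t\cdot v$ on $S_0$ has at most $2^{2r}$ points. Select points greedily, each time discarding the three fibers through the selected point. This gives $S\subset S_0$ on which $e_1$, $e_2$ and $d^*$ are injective, with
$$\frac{Q}{3\cdot4^r}\le N=|S|\le Q.$$

**Step 2: the other directions.** Let $d\in D$. For each $t$ we have $0<|\det(d_t,d)|\le q^2$, so this determinant has at most $2\ell$ prime factors. Thus (3) takes $(p+1)/2$ values for all but at most $6\ell$ of our primes. The number of residues of $d\cdot v$ modulo $Q$ is therefore at most
$$2^{6\ell}\prod_{p\mid Q}\frac{p+1}2\ \le\ 2^{6\ell-3r}\,Q\prod_{i=1}^{3r}\Big(1+\frac1i\Big)=(3r+1)\,2^{6\ell-3r}\,Q .$$
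Since $0\le d\cdot v<2qQ$, each residue accounts for at most $2q$ integer values. Summing over the at most $q^2$ directions gives
$$\sum_{d\in D}|\pi_d(S)|\le 2q^3(3r+1)2^{6\ell-3r}Q\le 6(3r+1)2^{9\ell-r}N\le6(3r+1)2^{-r/2}N .$$
As $\log_2(N+1)=O(r\log r)$, condition (2) holds for large $C_0$. Lemma 9 now applies, with $h_0=2N\le 2Q$. ∎

### A.3 Failure of compositional generalization

*Proof of Theorem 1.* (a) Let $I$ be the support of $z^*$, and fix $m_0\in I$. Define
$$Lz=\Big(z_{m_0},\ \sum_{m\in I\setminus\{m_0\}}z_m+K\sum_{m\notin I}z_m\Big),\qquad d^*=Lz^*=(1,|I|-1). \tag{4}$$
For an on/off task of size at most $K$, the vector $Lz$ is nonzero and lies in $\{0,\dots,K^2\}^2$. Since $1\le|I|-1<K$, it is parallel to $d^*$ only when $z=z^*$.

Take two distinct sets from Lemma 10 with $q=K^2$, and lift them to $P$ and $P'$. Among the tasks in question, their X-rays differ exactly at $z^*$. Pad to width $h$ and apply Lemma 8.

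(b) For each module $m$ and each $k$ with $K\le k<M$, use
$$Lz=\Big(z_m,\sum_{m'\ne m}z_{m'}\Big),\qquad d^*=(1,k),\qquad q=M.$$
Lemma 10 and lifting give two sets whose X-rays differ on an on/off task exactly when $z_m=1$ and $|z|=k+1$. Stack the first members of these at most $M^2$ pairs to form $P$, and the second members to form $P'$. The stacks have different X-rays exactly when $|z|>K$, and their size is at most $H(M)$. Pad and apply Lemma 8. ∎

For the loss bound, the idea is to give the student a symmetry that no choice of $\hat z$ can break.

*Proof of Proposition 2.* (i) Take $P,P'$ from the proof of Theorem 1(a), before padding. Delete their common points, and translate both by one vector so that all coordinates are positive. The numbers $p\cdot z^*$ for $p\in\pm P\cup\pm P'$ are then distinct.

Give the teacher the centers $P\cup(-P')$ and the student the centers $P'\cup(-P')$. Replace each center $p$ by neurons at $p-\varepsilon\mathbf 1$, $p$ and $p+\varepsilon\mathbf 1$, with readouts $1,-2,1$. Add to both networks a neuron at $p=0$ with readout $\delta>0$. Rows are formed as in $\mathcal N(P)$.

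Each triple contributes zero to $A$, so $A=\delta\Theta_0$ has rank $M$. For small $\varepsilon$ the teacher's points are separated, so it is non-degenerate. The width is $6|P|+1\le H(K)$. The student solves all other on/off tasks of size at most $K$ with $\hat z=z$.

Write $x=(x',y)$ with $y\in\mathbb R$. On $z^*$, the triple at $p$ computes
$$b_p(x)=\max\big\{0,\ \varepsilon|z^*|\,|y|-|x'\cdot z^*+(p\cdot z^*)y|\big\}.$$
For small $\varepsilon$, no two of the functions $b_p$ with $p\in\pm P\cup\pm P'$ are nonzero at the same input. Negating $y$ exchanges $b_p$ and $b_{-p}$.

Take norms in $L^2$ of the input distribution, and put $V=\sum_{p\in P\cup P'}\|b_p\|^2>0$. The part of the teacher's output that is odd in $y$ equals
$$\tfrac12\sum_{p\in P}(b_p-b_{-p})-\tfrac12\sum_{p\in P'}(b_p-b_{-p}),$$
and its squared norm is $V/2$. The student's weighted point set is invariant under $p\mapsto-p$, so its output is even in $y$ for every $\hat z$. Even and odd functions are orthogonal, so its squared error is at least $V/2$. The teacher's squared norm tends to $V$ as $\delta\to0$, and the claim follows for small $\delta$.

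(ii) Use (4) again. Every task other than $z^*$ is mapped to a multiple of one of the $K^2$ vectors
$$(0,1)\quad\text{and}\quad(1,k),\qquad 0\le k<K^2,\ k\ne|I|-1 .$$
For each such $d$, let $v_d=\lambda_d(-d_2,d_1)$, where the $\lambda_d$ are linearly independent over $\mathbb Q$. Let $U$ and $U'$ consist of the sums of the even and the odd subsets of these vectors.

Along $d$, two subset sums have the same value exactly when the subsets differ at most in $v_d$. Hence $X_d(U)=X_d(U')$, and this multiset has no repetitions. In particular $U$ and $U'$ are separated, as the list contains $e_1$ and $e_2$. Along $d^*$, all subset sums have distinct values. Lift and apply Lemma 8. ∎

*Proof of Theorem 3.* Put $R=K^{1-\varepsilon/3}$, and draw $s\in\{\pm1\}^M$ uniformly. For each $z\in\mathcal T$, Hoeffding's inequality gives
$$\Pr[|s\cdot z|>R]\le2\exp(-K^{1-2\varepsilon/3}/2).$$
By a union bound, some non-constant $s$ satisfies $|s\cdot z|\le R$ on all of $\mathcal T$. After negating $s$ if necessary, at least $K$ of its entries are positive.

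Let $Le_m=e_1$ if $s_m=1$, and $Le_m=e_2$ otherwise. A task of size $K$ with $s\cdot z=j$ is mapped to $d_j=\frac12(K+j,K-j)$. Some task of size $K$ is mapped to $d^*=d_{K-2}=(K-1,1)$.

Let $t=\lceil9/\varepsilon\rceil$ and $b=\lfloor K^{\varepsilon/3}\rfloor$. Fix reals $\lambda_1,\dots,\lambda_t$ that are linearly independent over $\mathbb Q$. Let $\Gamma(k)$ be the set of sums $\sum_ik_i\lambda_i$ with integer digits $0\le k_i<k$. Define
$$S=\{(v+Ku,\ v-Ku):\ u\in\Gamma(b),\ v\in\Gamma(K-2)\}.$$
The value of such a point along $d_j$ is $K(v+ju)$.

For integers $|j|\ge K-2$, the map $(u,v)\mapsto v+ju$ is injective digit by digit. Thus $S$ is separated, $d^*$ is injective on it, and $N=|S|=(b(K-2))^t$.

For $|j|\le R$, each digit of $v+ju$ takes at most $K+Rb\le2K$ values. Hence
$$|\pi_{d_j}(S)|\le(2K)^t\le(4/b)^tN=O_\varepsilon(K^{-3})\,N.$$
The set $D=L\mathcal T$ has at most $K+1$ elements and $\log N=O_\varepsilon(\log K)$, so (2) holds for large $K$. Lift two sets from Lemma 9 and apply Lemma 8. The width is $2N\le K^{C/\varepsilon}$. ∎

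*Proof of Theorem 4.* Let $Lz=(z_1,z_2+\dots+z_M)$. Every nonzero training task is mapped to a nonzero vector of $\{0,\dots,Kq\}^2$, and no such vector is parallel to $d^*=(1,Kq+1)$. Apply Lemma 10 with $Kq+1$ in place of $q$, and lift the family. Distinct sets stay distinct because $L^\top$ is injective.

Stack $\lfloor h/h_0\rfloor$ freely chosen members and pad to width $h$. This gives at least $2^{(h_0/4)\lfloor h/h_0\rfloor}\ge2^{h/8}$ distinct separated sets with the same training X-rays. Take one as the teacher and apply Lemma 8. ∎

### A.4 Sufficient training sets

We use three known results.

- **Anti-concentration** (Kwan & Sauermann, 2023, Theorem 1.1). Let $g$ be a polynomial of degree at most two in independent uniform bits. If fixing any $r-1$ of the bits never determines its value, then $\Pr[g=0]=O(r^{-1/2})$.
- **VC dimension** (Goldberg & Jerrum, 1995). Let $G(\omega,z)$ be a polynomial of degree at most $d$. The family of sets $\{z:G(\omega,z)\ne0\}$, $\omega\in\mathbb R^N$, has VC dimension $O(N\log2d)$.
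- **Nets** (Blumer et al., 1989). For a family of VC dimension at most $v\ge1$ on a finite probability space, some $O(v)$ points meet every member of probability at least $1/4$.

**Normalization.** Suppose that a student solves every $e_m$, and put $\hat A=\sum_j\hat a_j\hat\Theta_j$. As in Schug et al. (2024), we use this matrix to align the task codes. By Lemma 7(i), $\hat A\hat z=Az$ whenever $\hat z$ solves $z$. Thus $\hat AT=A$ for some $T$. Since $A$ has rank $M$, so does $\hat A$, and $T$ is invertible. Replacing each $\hat\Theta_j$ by $\hat\Theta_jT$ gives an equivalent student with $\hat A=A$ and with $\hat z=z$ on every solved task.

*Proof of Theorem 5.* Both training sets will contain every $e_m$, so we normalize the student. Its readouts are nonzero by Lemma 7(ii). For ReLU, rescale the neurons of both networks so that all readouts are $\pm1$.

By Lemma 7(ii), for each student neuron $j$ and module $m$ there is a unique label $\kappa_j(m)=(i,s)$, with $s\in\{\pm1\}$, such that $\hat\Theta_je_m=s\Theta_ie_m$. For smooth $\psi$ we always have $s=1$.

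Suppose first that every $\kappa_j$ is constant. Then $\hat\Theta_j=s_j\Theta_{\sigma(j)}$ and $\hat a_j=a_{\sigma(j)}$ for a permutation $\sigma$. For smooth $\psi$ the networks coincide. For ReLU their even parts coincide, and so do their odd parts because $\hat A=A$. In both cases the student solves every task.

Now suppose that some $\kappa_j$ is not constant. For $\rho,\rho'\in\mathbb R^n$ define
$$\ell_{i,s}(z)=\rho^\top(\hat\Theta_j-s\Theta_i)z,$$
$$g_{ii'}(z)=(\rho^\top\Theta_iz)(\rho'^\top\Theta_{i'}z)-(\rho'^\top\Theta_iz)(\rho^\top\Theta_{i'}z)\qquad(i<i').$$
Choose $\rho,\rho'$ generically. Then for every $m$,
$$g_{ii'}(e_m)\ne0,\qquad\text{and}\qquad \ell_{i,s}(e_m)=0\ \text{ only if }\ (i,s)=\kappa_j(m). \tag{5}$$

Let $G$ be the product of all these forms. It is homogeneous of degree $h^2+h$ in $z$, and it vanishes on every solved task $z\ne0$. Indeed, either two teacher rows are colinear and some $g_{ii'}$ vanishes, or Lemma 7(ii) applies and some $\ell_{i,s}$ vanishes. By (5), if $\kappa_j$ is not constant on a set $I$ of modules, then no factor of $G$ vanishes identically on $\mathbb R^I$.

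**Part (b).** By connectedness, $\kappa_j$ is not constant on some edge. On the corresponding plane, $G$ is a nonzero binary form and vanishes on at most $h^2+h$ lines. So some training task is not solved.

For the last assertion, $\{1,\dots,q\}^2$ contains at least $q^2(1-\sum_{p\text{ prime}}p^{-2})\ge q^2/2$ vectors with coprime entries. With $q=2h$ and the two axes, this gives at least $2h^2+2>h^2+h$ directions.

**Part (a).** Cover the modules by a chain of $O(M/K)$ blocks of size $K$, with consecutive blocks overlapping. Then $\kappa_j$ is not constant on some block $I$. Draw $z$ uniformly from $\{0,1\}^I$.

Each linear factor is nonzero on $\mathbb R^I$, so it vanishes with probability at most $1/2$. By (5), all but at most one of them have at least $K/2$ nonzero coefficients in $I$. Each of those vanishes with probability $O(K^{-1/2})$.

The symmetric matrix of $g_{ii'}$ has rank at most four and a nonzero diagonal. Hence any five indices contain a pair with a nonzero cross coefficient. Greedily, we find at least $(K-4)/2$ disjoint such pairs in $I$. As long as both bits of one pair remain free, the value of $g_{ii'}$ is not determined. Thus $g_{ii'}$ also vanishes with probability $O(K^{-1/2})$. Since $K\ge Ch^4$,
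$$\Pr[G(z)\ne0]\ge\tfrac12-O(h^2K^{-1/2})\ge\tfrac14 .$$

On $\mathbb R^I$, the form $G$ is a fixed polynomial of degree $O(h^2)$ in $z$ and in $(2h+1)K$ parameters. These are the entries indexed by $I$ of $\rho^\top\hat\Theta_j$, $\rho^\top\Theta_i$ and $\rho'^\top\Theta_i$. So there is a set of $O(hK\log2h)$ tasks in $\{0,1\}^I$, independent of teacher and student, that meets every set $\{G\ne0\}$ of probability at least $1/4$.

Train on these tasks for every block, together with all $e_m$. This uses $O(Mh\log2h)$ tasks and excludes every student with a non-constant label. ∎

**Remark.** For almost every teacher, the rows on $e_m+e_{m'}$ are pairwise non-colinear. Solving this task with $\kappa_j(m)=(i,s)\ne(i',s')=\kappa_j(m')$ then requires
$$s\Theta_ie_m+s'\Theta_{i'}e_{m'}=\pm\Theta_{i''}(e_m+e_{m'})$$
for some $i''$. This is one of finitely many nontrivial linear conditions on $\Theta$. So single modules and connected pairs suffice for almost every teacher.

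### A.5 The Kakeya equivalence

Let $F'_k(N)$ be defined like $F_k(N)$, but with any $N$ distinct differences. Green & Ruzsa (2019, Proposition 2.1) prove that $F_k(N)=O(k^3\log N)\,F'_k(N)$. Both quantities are nondecreasing in $k$. Applying (1) with arbitrarily small exponents therefore shows that (1) implies the same statement for $F'$. Note also that $B(h,q)$ is nonincreasing in $q$.

*Proof of Theorem 6, first part.* Suppose that (1) fails. Then there are $\eta,\varepsilon>0$ and infinitely many $N$ with $F_k(N)\le N^{1-\varepsilon}$, where $k=\lceil N^\eta\rceil$. We may assume that $\eta\le\varepsilon/2$.

Let $E$ be a set of at most $N^{1-\varepsilon}$ integers that contains $c_u+ju$ for all $1\le u\le N$ and $1\le j\le k$. The set
$$S=\{(u,\ c_u-\sqrt2\,u):1\le u\le N\}$$
is separated. Every vector in the sweep $D=\{(\sqrt2+j,1):1\le j\le k\}$ maps $S$ into $E$. Since $k|E|\log_2(N+1)=o(N)$, Lemma 9 applies for large $N$ with a generic $d^*$.

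Lemma 8 with $M=2$ now gives $B(2N,k)\ge N/2$. Thus $B(h,\lceil h^{\eta/2}\rceil)\ge h/4$ for infinitely many $h$. ∎

For the converse, we encode a student by how it pairs the rows of two modules. The conjecture implies that most pairs share their value with few other neurons on many tasks. A VC dimension argument shows that there is little freedom in choosing such pairs.

*Proof of Theorem 6, second part.* Assume (1). We may take $\eta\le1$. Let $h$ be large, and put
$$q=\lceil h^\eta\rceil,\qquad \Lambda=h^{\eta/2},\qquad W=h^{\eta/4},\qquad k=\lceil h^{\eta/8}\rceil .$$

Fix a teacher and a training set as in Definition 3.2, and normalize every fitting student as in Appendix A.4. By Lemma 7, all student readouts equal $1$. On each training task, student and teacher have the same multiset of nonzero rows. As their widths agree, their full multisets of rows agree too.

Consider one sweep, and write $u_i=\Theta_ie_m$ and $v_i=\Theta_ie_{m'}$. Call a pair $y=(i,i')\in\{1,\dots,h\}^2$ a *cell*. Its *value at step $j$* is $(\theta+j\tau)u_i+\gamma v_{i'}$. A student defines the set $Z$ of cells $(i,i')$ for which one of its neurons has rows $u_i$ and $v_{i'}$ in these two modules. Each $i$ and each $i'$ occurs exactly once in $Z$.

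Let $\mathcal V$ be the family of sets $Z$ that arise from fitting students. The sets $Z$ along a spanning tree determine the normalized student up to the order of its neurons. It therefore suffices to show that $\log|\mathcal V|=o(h)$, uniformly over teachers and sweeps.

Discard the cells that belong to no member of $\mathcal V$. Let $\mathcal L_j(y)$ be the set of cells whose value at step $j$ equals that of $y$. Two facts will be used.

- The number $\lambda_j(y)=|Z\cap\mathcal L_j(y)|\ge1$ is the same for all $Z\in\mathcal V$, because it counts the teacher's rows with that value.
- For fixed $y$, the sets $\mathcal L_j(y)\setminus\{y\}$ are pairwise disjoint. Indeed, two cells whose values agree at two steps have the same $u_i$ and the same $v_{i'}$.

Call $y$ *strong* if $\sum_{j=1}^q1/\lambda_j(y)\ge W$, and *weak* otherwise.

**Step 1: every $Z\in\mathcal V$ has fewer than $2h^{1-\eta/4}$ weak cells.** Suppose not. A weak cell has $\lambda_j(y)\le\Lambda$ for fewer than $W\Lambda$ steps. There are $\lfloor q/k\rfloor\ge2W\Lambda$ disjoint blocks of $k$ consecutive steps. Each weak cell therefore has $\lambda_j(y)>\Lambda$ throughout at least half of the blocks. By averaging, one block has this property for $N$ cells of $Z$, where $h^{1-\eta/4}\le N\le h$.

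At each step, at most $h/\Lambda$ values have multiplicity above $\Lambda$. Over this block, the values of the $N$ cells thus lie in a set of at most $kh/\Lambda$ vectors. They form $k$-term progressions with the distinct nonzero differences $\tau u_i$.

These vectors generate a free abelian group of finite rank. Some homomorphism from it to $\mathbb Z$ keeps the differences distinct and nonzero. Hence
$$F'_k(N)\le kh/\Lambda\le2h^{1-3\eta/8}.$$
On the other hand $k\ge\lceil N^{\eta/8}\rceil$, so (1) gives $F'_k(N)\ge N^{1-o(1)}\ge h^{1-\eta/4-o(1)}$. This is a contradiction for large $h$.

**Step 2: if $\mathcal V$ shatters a set $Y$ of strong cells, then $|Y|\le8h\ln h/W$.** For each $\xi\in\{\pm1\}^Y$, choose $Z_\xi\in\mathcal V$ that contains $y\in Y$ exactly when $\xi_y=1$. Draw $\xi$ uniformly. For a cell $y'$, define
$$\mu_{y'}=\Pr[y'\in Z_\xi],\qquad b_{y'}=\mathbb E[\xi\mid y'\in Z_\xi]\in\mathbb R^Y,$$
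and omit cells with $\mu_{y'}=0$. Jensen's inequality and $\cosh t\le e^{t^2/2}$ give
$$e^{\|b_{y'}\|^2}\le\mathbb E\big[e^{b_{y'}\cdot\xi}\mid y'\in Z_\xi\big]\le e^{\|b_{y'}\|^2/2}/\mu_{y'} .$$
So $\|b_{y'}\|^2\le2\ln(1/\mu_{y'})$, which is the level-one inequality (see O'Donnell, 2014).

For $y\in Y$, the count $|Z_\xi\cap\mathcal L_j(y)|$ does not depend on $\xi$. Therefore
$$0=\mathbb E\big[\xi_y\,|Z_\xi\cap\mathcal L_j(y)|\big]=\frac12+\sum_{y'\in\mathcal L_j(y)\setminus\{y\}}\mu_{y'}\,b_{y'}(y).$$
The $\mu_{y'}$ over $\mathcal L_j(y)$ sum to $\lambda_j(y)$, so the Cauchy–Schwarz inequality yields
$$\frac1{4\lambda_j(y)}\le\sum_{y'\in\mathcal L_j(y)\setminus\{y\}}\mu_{y'}\,b_{y'}(y)^2 .$$
Sum over $j$, using disjointness, and then over $y\in Y$:
$$\frac{W|Y|}4\le\sum_{y'}\mu_{y'}\|b_{y'}\|^2\le2\sum_{y'}\mu_{y'}\ln\frac1{\mu_{y'}}\le2h\ln h .$$
The last inequality holds because, for each $i$, the numbers $\mu_{(i,i')}$ form a probability distribution on at most $h$ elements.

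**Step 3: counting.** There are at most $h^2$ cells. By Step 1, the weak part of $Z$ has at most $(h^2+1)^{2h^{1-\eta/4}}$ possibilities. By Step 2 and the Sauer–Shelah lemma, the strong part has at most $(h^2+1)^{8h^{1-\eta/4}\ln h}$ possibilities. Hence
$$\log|\mathcal V|=O\big(h^{1-\eta/4}\log^2h\big)=o(h).\qquad∎$$
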